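\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newcommand{\si}{\sigma}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\ra}{\rightarrow}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\title{Random Energy Model in an Arbitrary Environment:\\ A Fourth Moment Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Random Energy Model (REM) is studied for i.i.d.\ energies with an arbitrary law, which may depend on $N$. For $0<m\leq1$, the ranked Gibbs' weights converge in law to the Poisson-Dirichlet distribution $PD(m,0)$ if and only if three averages over at most four replicas converge to their Poisson-Dirichlet values. This happens exactly when the rescaled partition function has a positive stable limit of index $m$. The case $m=1$ is the uniform phase. An explicit error bound holds for every $N$ and every law. For $m<1$, three replicas are not enough. In the double exponential model with $\be>1$, the error for any fixed number $r\geq2$ of replicas has exact order $2^{-(\be-1)N}$.
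\end{abstract}

\section{Introduction}

In Derrida's Random Energy Model$^{\cite{D}}$ the $2^N$ energies are i.i.d. Jana$^{\cite{J1}}$ took them to be double exponential and found the limiting free energy. He proved that Gibbs' distribution becomes uniform for $\be<1$, and that its ranked weights converge to $PD(1/\be,0)$ for $\be>1$. In Section 0.2 of his thesis$^{\cite{J2}}$ he asked whether other environments behave in this way.

Stable or Poisson-Dirichlet limits are known for Gaussian energies$^{\cite{BKL,T}}$, for Weibull type tails$^{\cite{BBM}}$, for non-lattice sums$^{\cite{BK}}$, and for some dependent energies$^{\cite{CF}}$, which we do not treat. Lattice energies and other densities can behave differently$^{\cite{DM1,DM2}}$. The converse results known to us$^{\cite{Br,FJT,MZ}}$, including recent work on Breiman's conjecture$^{\cite{L,Pa}}$, concern weights drawn from one fixed law. In the REM the law may change arbitrarily with $N$.

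Here we assume only that the energies are i.i.d. Draw $r$ replicas from Gibbs' distribution and record which of them coincide. Let $d_r$ be the total variation distance between the disorder averaged law of this pattern and its law under $PD(m,0)$. Theorem 3.1 gives
\[ d_r\leq 5^r\sqrt{d_4} \]
for every environment, every $N$, $\be$, $r$ and every $m\in[0,1]$. Thus four replicas control all the others. For $0<m\leq1$, Theorems 2.1 and 3.2 give necessary and sufficient conditions for the limit $PD(m,0)$, in terms of four replicas, of two spins, of the free energy, and of the law of a single energy. Theorem 3.3 gives the exact rate in Jana's low temperature theorem. The appendix shows that, for $0<m<1$, the number four cannot be reduced. Except in Remark 3.3, the limits are in law or in probability.

That a stable limit of the partition function gives Poisson-Dirichlet weights is classical. As far as we know, the converse for arbitrary environments, the four replica criterion and the error bound are new. The integral formula from which we start is standard$^{\cite{P1,DM2}}$. The name of the theorem is borrowed from Nualart and Peccati$^{\cite{NP}}$. Gan and Ross$^{\cite{GR}}$ obtained error bounds for the different family $PD(0,\theta)$ by Stein's method.

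\section{Free energy}

Fix $\be>0$. For each $N\geq1$, let $H_N(\si)$, $\si\in\Sigma_N=\{-1,1\}^N$, be i.i.d.\ real random variables. Their common law is called the environment. Put $n=2^N$ and
\[ X_\si=e^{-\be H_N(\si)},\qquad Z_N=\sum_\si X_\si,\qquad G_N(\si)=X_\si/Z_N. \]

Given the energies, let the replicas $\si^1,\si^2,\ldots$ be independent with law $G_N$. Let $\Pi_r$ be the partition of $\{1,\ldots,r\}$ in which $i$ and $j$ share a block when $\si^i=\si^j$. After averaging over the energies, the probability that $\Pi_r$ equals a given partition $\pi$ with block sizes $a_1,\ldots,a_k$ is
\[ p_N(\pi)=p_N(a_1,\ldots,a_k)=\E\sum_{\tau_1,\ldots,\tau_k\ \rm distinct}\ \prod_i G_N(\tau_i)^{a_i}. \]
With $Y_j=\sum_\si G_N(\si)^j$, the three averages we need are
\begin{equation}\label{three}
\begin{gathered}
p_N(1,1)=1-\E Y_2,\qquad p_N(2,1)=\E(Y_2-Y_3),\\
p_N(2,2)=\E(Y_2^2-Y_4).
\end{gathered}
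\end{equation}
For $m\in[0,1]$ define $\de_N=|p_N(1,1)-m|$ and
\[ \De_N=6p_N(2,2)-4(1-m)p_N(2,1)+(1-m)^2p_N(1,1). \]

Let $X$ be one of the $X_\si$. For $t>0$ put
\[ \phi_j(t)=\E\big[(tX)^je^{-tX}\big],\qquad R(t)=\phi_2(t)-(1-m)\phi_1(t). \]
These functions depend on $N$. We write $(n)_k=n(n-1)\cdots(n-k+1)$.

\begin{Prop}
If $a_1+\cdots+a_k=r$, then
\begin{equation}\label{rep}
(r-1)!\,p_N(a_1,\ldots,a_k)=(n)_k\int_0^\infty\phi_{a_1}\cdots\phi_{a_k}\,\phi_0^{\,n-k}\,\frac{dt}{t}.
\end{equation}
In particular,
\begin{equation}\label{square}
\De_N=(n)_2\int_0^\infty R^2\phi_0^{\,n-2}\,\frac{dt}{t}\geq0.
\end{equation}
\end{Prop}

\pf Insert $(r-1)!\,Z_N^{-r}=\int_0^\infty t^re^{-tZ_N}dt/t$ in the definition of $p_N$ and use independence. This gives (\ref{rep}), both sides being zero if $k>n$. Expanding $R^2$ gives (\ref{square}). \done

To remove the unknown scale of $X$, we use the variable $s=n(1-\phi_0(t))$. It increases smoothly from $0$ to $n$. Define $V_N$ on $(0,n)$ by
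\[ V_N(s)=n\phi_1(t)=t\,\frac{ds}{dt}, \]
and put $k_N(s)=(1-\frac1n)(1-\frac sn)^{n-2}$. Note that $k_N(s)\ra e^{-s}$ locally uniformly, and that $k_N(s)\leq e^{-s/2}$ for $n\geq4$.

\begin{Prop}
We have $0<V_N(s)\leq s$ and $V_N(s)(V_N'(s)-m)^2\leq7s$. Moreover,
\begin{equation}\label{V}
p_N(1,1)=\int_0^nV_Nk_N\,ds,\qquad \De_N=\int_0^nV_N(V_N'-m)^2k_N\,ds.
\end{equation}
\end{Prop}

\pf Since $t\phi_1'=\phi_1-\phi_2$, we have $V_NV_N'=n(\phi_1-\phi_2)$, and hence $nR=V_N(m-V_N')$. As $dt/t=ds/V_N$, (\ref{V}) follows from Proposition 2.1.

For $j\geq1$, the inequality $y^je^{-y}\leq j!(1-e^{-y})$ gives $n\phi_j\leq j!\,s$. In particular $V_N\leq s$. Also $R^2\leq\phi_2^2+\phi_1^2\leq\phi_1\phi_3+\phi_1^2$ by the Cauchy-Schwarz inequality. So $V_N(V_N'-m)^2=nR^2/\phi_1\leq n\phi_3+n\phi_1\leq7s$. \done

\begin{Prop}
Let $0<m\leq1$. If $\de_N\ra0$ and $\De_N\ra0$, then $V_N(s)\ra ms$ uniformly on bounded intervals.
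\end{Prop}

\pf Fix $L$. Since $V_N(0+)=0$, for $s\leq L<n$ we have
\[ \tfrac23V_N(s)^{3/2}=m\int_0^s\sqrt{V_N}+\int_0^s\sqrt{V_N}\,(V_N'-m). \]
The last integral is bounded in absolute value by $\big(L\int_0^LV_N(V_N'-m)^2\big)^{1/2}$, which tends to zero by (\ref{V}). The first integral is Lipschitz in $s$ with constant $\sqrt L$. By the Arzel\`a-Ascoli theorem, every subsequence has a further subsequence along which $V_N$ converges locally uniformly to a continuous $V\geq0$ satisfying
\[ \tfrac23V(s)^{3/2}=m\int_0^s\sqrt V. \]
Such a $V$ is non-decreasing, and $V'=m$ wherever $V>0$. Therefore $V(s)=m(s-a)_+$ for some $a\in[0,\infty]$. By (\ref{V}) and dominated convergence, $p_N(1,1)\ra me^{-a}$ along this subsequence. Since $\de_N\ra0$ and $m>0$, we get $a=0$. \done

Let $b_N>0$ be the unique solution of $n(1-\phi_0(1/b_N))=1$, and put
\[ \psi_N(t)=2^N\big(1-\E e^{-tX/b_N}\big). \]
Let $S_m$ be the positive stable variable with $\E e^{-tS_m}=e^{-t^m}$. Thus $S_1=1$.

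\begin{theorem}
Let $0<m\leq1$. In any environment the following are equivalent.
\begin{enumerate}
\item[(a)] $\de_N\ra0$ and $\De_N\ra0$.
\item[(b)] $\psi_N(t)\ra t^m$ for every $t>0$.
\item[(c)] There are constants $c_N>0$ such that $Z_N/c_N\Rightarrow S_m$.
\end{enumerate}
In this case $\log Z_N-\log b_N\Rightarrow\log S_m$. In particular, the free energy $\frac1N\log Z_N$ converges in probability if and only if $\frac1N\log b_N$ converges, and the limits agree.
\end{theorem}

\pf Assume (a). Since $\psi_N(1)=1$ and $t\psi_N'(t)=V_N(\psi_N(t))$,
\[ \int_1^{\psi_N(t)}\frac{ds}{V_N(s)}=\log t. \]
By Proposition 2.3, the increasing functions $x\mapsto\int_1^xds/V_N$ converge to $m^{-1}\log x$. Their inverses converge too, which is (b).

Assume (b). Both $-\psi_N$ and $\psi_N'$ are convex. Hence $\psi_N$, $\psi_N'$ and $\psi_N''$ converge locally uniformly on $(0,\infty)$ to $t^m$ and its first two derivatives. We have $V_N(\psi_N)=t\psi_N'$ and $V_N'(\psi_N)=1+t\psi_N''/\psi_N'$. So $V_N(s)\ra ms$ and $V_N'(s)\ra m$ for every $s>0$. Proposition 2.2 and dominated convergence give (a).

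Finally, $\E e^{-tZ_N/b_N}=(1-\psi_N(t)/n)^n$, so (b) gives (c) with $c_N=b_N$. Conversely, (c) implies that $\psi_N(tb_N/c_N)\ra t^m$ for all $t>0$. Monotonicity and $\psi_N(1)=1$ then give $b_N/c_N\ra1$, and (b) follows. \done

\noindent{\bf Remark 2.1} For $m<1$, the classical convergence criterion for null arrays of non-negative variables (Kallenberg$^{\cite{K}}$, Chapter 15) says that (c) holds if and only if there are constants $a_N$ with
\begin{equation}\label{tail}
\begin{gathered}
2^N\Pb(-H_N>a_N+x)\ra e^{-m\be x}\quad\mbox{for every real }x,\\
\lim_{x\ra-\infty}\limsup_{N\ra\infty}\,2^N\E\big[e^{-\be(H_N+a_N)};\,-H_N\leq a_N+x\big]=0.
\end{gathered}
\end{equation}
In that case $\log b_N=\be a_N+O(1)$.\medskip

\noindent{\bf Remark 2.2} Suppose that the law of $H=H_N$ does not depend on $N$. If $1-\phi_0$ is regularly varying at zero with index $m\in(0,1]$, then (b) holds and the limiting free energy is $m^{-1}\log2$. The double exponential law has this property with $m=\min(1,1/\be)$, including at the critical point $\be=1$.

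For $m<1$, (a)--(c) hold if and only if $y\mapsto\Pb(-H>\log y)$ is regularly varying at infinity with index $-m\be$. Sufficiency follows from Karamata's Tauberian theorem. For necessity, the first limit in (\ref{tail}) is locally uniform and forces $a_{N+1}-a_N\ra(\log2)/(m\be)$. Every large $z$ is then within a bounded distance of some $a_N$, so $\Pb(-H>z+x)/\Pb(-H>z)\ra e^{-m\be x}$ as $z\ra\infty$.\medskip

\noindent{\bf Remark 2.3} Suppose that $g_N(x)=-\log(2^N\Pb(-H_N>x))$ is convex, as it is for every log-concave density. Suppose also that $g_N(Nx)/N$ has a finite limit $g(x)$ for $x$ near some $x_c$, where $g(x_c)=0$ and $g'(x_c)=\be_c>0$. Then (\ref{tail}) holds for every $\be>\be_c$, with $m=\be_c/\be$.

Indeed, $g_N$ has a zero $a_N=N(x_c+o(1))$. By convexity, its slopes at points $N(x_c+o(1))$ tend to $\be_c$. Thus $g_N(a_N+x)\ra\be_cx$, and $g_N(a_N+y)\geq\gamma_Ny$ for all $y$, where $\gamma_N\ra\be_c$. The quantity under the limits in the second line of (\ref{tail}) is therefore at most $\int_{-\infty}^x\be e^{(\be-\gamma_N)y}dy$, which suffices. This covers the family with parameter $\alpha\geq1$ in Remark 2.1 of Jana$^{\cite{J1}}$.

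\section{Gibbs' Distribution}

Let $\mathcal S$ be the set of non-increasing non-negative sequences with sum at most one, with the $l^2$-metric. Let $w^N\in\mathcal S$ list the weights $G_N(\si)$ in non-increasing order, followed by zeros. For $0<m<1$, $PD(m,0)$ is the law of the ranked and normalized points of a Poisson process on $(0,\infty)$ with intensity $x^{-m-1}dx$. We let $PD(0,0)$ be the point mass at $(1,0,0,\ldots)$ and $PD(1,0)$ the point mass at $(0,0,\ldots)$. In the last case, all replicas are distinct by convention.

Let $q$ be the partition probabilities of replicas drawn from $PD(m,0)$. They obey the following rule (Pitman$^{\cite{P2}}$, Chapter 3). Given a partition of $\{1,\ldots,j\}$ with $k$ blocks, the element $j+1$ joins a block $B$ with probability $(|B|-m)/j$, and starts a new block with probability $km/j$. In particular,
\begin{equation}\label{q}
q(1,1)=m,\qquad q(2,1)=\tfrac12m(1-m),\qquad q(2,2)=\tfrac16m(1-m)^2.
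\end{equation}
The combination defining $\De_N$ vanishes for these values. So (a) says exactly that the three averages (\ref{three}) converge to (\ref{q}): for the converse direction, note that (\ref{V}) and Cauchy-Schwarz give
\[ |2p_N(2,1)-(1-m)p_N(1,1)|=\Big|\int_0^nV_N(m-V_N')k_N\,ds\Big|\leq\sqrt{\De_N}. \]

We now measure how far $p_N$ is from the rule above. Fix $N\geq1$ and $m\in[0,1]$, and write $p=p_N$ and $\De=\De_N$. For $c,l\geq1$ and a partition $\pi$ of $\{1,\ldots,l\}$ with block sizes $b=(b_1,\ldots,b_k)$, put
\[ e(c;\pi)=p(c+1,b)-\frac{c-m}{c+l}\,p(c,b),\qquad T(c,l)=\sum_\pi|e(c;\pi)|. \]
The sum is over all partitions of $\{1,\ldots,l\}$.

\begin{Prop}
For every $l\geq1$, $T(1,l)\leq2^{l-1}\sqrt\De$.
\end{Prop}

\pf By (\ref{rep}),
\[ (l+1)!\,e(1;\pi)=n\int_0^\infty R\cdot(n-1)_k\,\phi_{b_1}\cdots\phi_{b_k}\,\phi_0^{\,n-1-k}\,\frac{dt}{t}. \]
Let $Z'$ be the sum of $n-1$ of the $X_\si$, and put $h_l(t)=\E[(tZ')^le^{-tZ'}]$. Expanding $(Z')^l$ and grouping equal indices gives
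\[ h_l=\sum_\pi(n-1)_k\,\phi_{b_1}\cdots\phi_{b_k}\,\phi_0^{\,n-1-k}. \]
All the terms are non-negative, so $(l+1)!\,T(1,l)\leq n\int_0^\infty|R|\,h_l\,dt/t$.

By Cauchy-Schwarz, $h_l^2\leq h_{2l}\,\phi_0^{\,n-1}\leq h_{2l}\,\phi_0^{\,n-2}$. Also $\int_0^\infty h_{2l}\,dt/t=(2l-1)!$. Using Cauchy-Schwarz again, together with (\ref{square}) and $n^2\leq2(n)_2$, we obtain
\[ (l+1)!\,T(1,l)\leq\sqrt{2\,(2l-1)!\,\De}\leq2^l\,l!\,\sqrt\De. \]
Since $l+1\geq2$, the claim follows. \done

\begin{Prop}
For all $c,l\geq1$, $T(c,l)\leq3^{c-1}2^{l-1}\sqrt\De$.
\end{Prop}

\pf Let $\pi'$ run over the partitions of $\{1,\ldots,l+1\}$ that extend $\pi$, and let $b'$ be the block sizes of $\pi'$. An additional replica either joins the distinguished block or extends $\pi$. Hence, for every $a\geq1$,
\[ \sum_{\pi'}p(a,b')=p(a,b)-p(a+1,b). \]
Put $j=c+l$ and use this with $a=c+1$ and $a=c$:
\[ \sum_{\pi'}e(c;\pi')=p(c+1,b)-p(c+2,b)-\frac{c-m}{j+1}\big(p(c,b)-p(c+1,b)\big). \]
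Rearranging gives
\[ e(c+1;\pi)=\frac{j}{j+1}\,e(c;\pi)-\sum_{\pi'}e(c;\pi'). \]
Each $\pi'$ extends exactly one $\pi$, so $T(c+1,l)\leq T(c,l)+T(c,l+1)$. Induction on $c$, starting from Proposition 3.1, gives the bound. \done

Define $d_r=d_r(N)=\frac12\sum_\pi|p_N(\pi)-q(\pi)|$, the sum being over the partitions of $\{1,\ldots,r\}$.

\begin{theorem}
For every environment, every $\be>0$, $N\geq1$, $m\in[0,1]$ and $r\geq2$,
\begin{equation}\label{main}
d_r\leq(r-1)\,\de_N+5^{r-1}\sqrt{\De_N}.
\end{equation}
Conversely, $\de_N\leq d_2$ and $\De_N\leq11d_4$. Consequently $d_r\leq5^r\sqrt{d_4}$.
\end{theorem}

\pf Let $A_j$ be the sum of $|p(\pi)-q(\pi)|$ over the partitions of $\{1,\ldots,j\}$ with at least two blocks. Then $A_2=\de_N$. Since $p$ and $q$ both have total mass one, $d_r\leq A_r$.

Let $j\geq2$, and let $\pi$ be a partition of $\{1,\ldots,j\}$ with at least two blocks. For an extension $\pi'$ to $\{1,\ldots,j+1\}$, let $\kappa(\pi,\pi')$ be the transition probability in the rule for $q$. If $j+1$ joins the block $B$, then
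\[ p(\pi')-\kappa(\pi,\pi')p(\pi)=e(|B|;\pi\setminus B), \]
where the elements outside $B$ are relabelled in order. These differences sum to zero over all extensions. So the difference for the new block is minus the sum of the others. As $q(\pi')=\kappa(\pi,\pi')q(\pi)$, we get
\[ \sum_{\pi'}|p(\pi')-q(\pi')|\leq|p(\pi)-q(\pi)|+2\sum_{B\in\pi}|e(|B|;\pi\setminus B)|. \]
Sum over $\pi$, choosing $B$ first in the last term. By Proposition 3.2, that term contributes
\[ 2\sum_{c=1}^{j-1}\binom jcT(c,j-c)\leq\frac{5^j}{3}\sqrt\De. \]

The only partition counted in $A_{j+1}$ that has not yet appeared is the one with blocks $\{1,\ldots,j\}$ and $\{j+1\}$. For it, use
\[ p(c+1,1)-q(c+1,1)=\frac{c-m}{c+1}\big(p(c,1)-q(c,1)\big)+e(c;\{\{1\}\}). \]
Iterating, and using Proposition 3.2 with $l=1$, gives
\[ |p(j,1)-q(j,1)|\leq\de_N+\sum_{c=1}^{j-1}3^{c-1}\sqrt\De\leq\de_N+\frac{5^j}{6}\sqrt\De. \]
Altogether $A_{j+1}\leq A_j+\de_N+\frac125^j\sqrt\De$. Summing over $2\leq j<r$ proves (\ref{main}).

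Each average in (\ref{three}) is the probability of an event determined by $\Pi_4$, so it differs from its value in (\ref{q}) by at most $d_4$. Hence $\De_N\leq(6+4+1)d_4$. Clearly $\de_N=d_2\leq d_4\leq\sqrt{d_4}$. The last claim follows from $r-1+\sqrt{11}\cdot5^{r-1}\leq5^r$. \done

\noindent{\bf Remark 3.1} One need not know $m$ in advance. Taking $m=p_N(1,1)$ makes $\de_N=0$, and the single number $\De_N$ then controls every $d_r$. Independence is essential. For general random weights the Ghirlanda-Guerra identities characterize $PD(m,0)$ when they are imposed for all numbers of replicas$^{\cite{T}}$. Finitely many partition probabilities cannot do so for $0<m<1$, since by Carath\'eodory's theorem they are reproduced by a finitely supported law on $\mathcal S$.\medskip

To describe the limit in spin space, let $\tau^1,\tau^2,\ldots$ be independent and uniform on $\{-1,1\}^\infty$. For $0<m<1$, let $G^{(m)}$ be the random probability giving mass $v_i$ to $\tau^i$, where $(v_i)$ is independent of the $\tau^i$ and has law $PD(m,0)$. Let $G^{(1)}$ be the uniform probability on $\{-1,1\}^\infty$.

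\begin{theorem}
Let $0<m\leq1$. In any environment, conditions (a)--(c) of Theorem 2.1 are equivalent to each of the following.
\begin{enumerate}
\item[(d)] The law of $w^N$ on $\mathcal S$ converges to $PD(m,0)$.
\item[(e)] For every $K$, the marginal of $G_N$ on the first $K$ spins converges in law to that of $G^{(m)}$.
\item[(f)] The convergence in (e) holds for $K=2$.
\end{enumerate}
For $m<1$, the convergence in (d) then also holds in the $l^1$-metric.
\end{theorem}

\pf Assume (a). By Theorem 3.1, $d_r\ra0$ for every $r$. Let $F_r\in\mathcal S$ list the block sizes of $\Pi_r$ divided by $r$. Ranking is a contraction in $l^2$, so the multinomial variance formula gives $\E\|F_r-w^N\|_2\leq r^{-1/2}$. The same bound holds for sampling from $PD(m,0)$, including $m=1$. The diameter of $\mathcal S$ is at most $\sqrt2$. Hence the $1$-Wasserstein distance between the law of $w^N$ and $PD(m,0)$ is at most
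\[ 2r^{-1/2}+\sqrt2\,d_r. \]
Letting $N\ra\infty$ and then $r\ra\infty$ proves (d). If $m<1$, the limit has total mass one, so Skorokhod's representation and Scheff\'e's lemma give convergence in $l^1$.

Conversely, $Y_2$, $Y_3$ and $Y_4$ are bounded continuous functions on $\mathcal S$. By (\ref{three}) and (\ref{q}), (d) implies (a).

Next, the energies are exchangeable. So, given $\Pi_r$, the configurations attached to its blocks form a uniform sample without replacement from $\Sigma_N$. This is within $r^2/n$ in total variation of a sample with replacement. For $G^{(m)}$, the partition has law $q$ and the blocks carry independent uniform configurations. Thus the joint laws of the first $K$ spins of $r$ replicas, under $G_N$ and under $G^{(m)}$, differ by at most $d_r+r^2/n$. These joint laws are the moments of order $r$ of the two marginals. Since the marginals are bounded, (a) implies (e). Clearly (e) implies (f).

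Finally, let $M_1$, $M_2$ and $M_{12}$ be the Gibbs' averages of $\si_1$, $\si_2$ and $\si_1\si_2$. If the blocks carry independent uniform configurations, a product of spins has mean one when each spin occurs an even number of times in each block, and mean zero otherwise. Hence, up to errors $O(1/n)$,
\begin{align*}
\E M_1^2&=p_N(2), & \E M_1^4&=p_N(4)+3p_N(2,2),\\
\E M_1M_2M_{12}&=p_N(3), & \E M_1^2M_2^2&=p_N(4)+p_N(2,2).
\end{align*}
For $G^{(m)}$ the same relations hold exactly, with $q$ in place of $p_N$. So (f) gives the convergence of $p_N(2)$, $p_N(3)$ and $p_N(2,2)$ to the corresponding values of $q$. Since $p_N(1,1)=1-p_N(2)$ and $p_N(2,1)=p_N(2)-p_N(3)$, this implies (a). \done

\noindent{\bf Remark 3.2} Theorem 3.2 answers the low temperature part of Jana's question$^{\cite{J2}}$: for $0<m<1$, the limit $PD(m,0)$ occurs precisely when (\ref{tail}) holds. It does occur in the environments of Remark 2.3. It never occurs for integer valued energies, such as the binomial and Poisson ones of the thesis, in agreement with Derrida and Mottishaw$^{\cite{DM1}}$. In that case $w_2^N/w_1^N$ lies in the closed set $\{0,1,e^{-\be},e^{-2\be},\ldots\}$, whereas under $PD(m,0)$ this ratio has a continuous law.\medskip

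\noindent{\bf Remark 3.3} For $m=1$, Theorem 3.2 characterizes convergence in probability to the uniform distribution. By Remark 2.2, this holds in the double exponential model even at $\be=1$.

There is also a simple sufficient condition for almost sure convergence. Suppose that the free energy has non-random finite almost sure limits $f(\be)$ and $f(\be')$ at $\be$ and at some $\be'>\be$, with $f(\be')/\be'<f(\be)/\be$. Then for some $c>0$, almost surely eventually,
\[ w_1^N\leq Z_N(\be')^{\be/\be'}/Z_N(\be)\leq e^{-cN}. \]
Given $w^N$, the weights are placed on $\Sigma_N$ by a uniform permutation. So the mass of a cylinder on $K$ spins has conditional mean $2^{-K}$ and conditional variance at most $Y_2\leq w_1^N$. Chebyshev's inequality and Borel-Cantelli give almost sure convergence of all marginals.\medskip

We end by applying (\ref{main}) to the model from which we started.

\begin{theorem}
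Let $H_N$ have density $\frac12e^{-|x|}$, let $\be>1$ and $m=1/\be$. There are constants $0<c<C<\infty$, depending only on $\be$, such that for all large $N$ and all $r\geq2$,
\[ c\,2^{-(\be-1)N}\leq d_r\leq C\,5^r\,2^{-(\be-1)N}. \]
\end{theorem}

\pf The density of $X$ is $\frac m2x^{m-1}$ on $(0,1)$ and $\frac m2x^{-m-1}$ on $(1,\infty)$. We have $R(t)=\E g(tX)$, where $g(y)=y(y-1+m)e^{-y}$. Note that $|g(y)|\leq y$ and
\[ \int_0^\infty g(y)y^{-m-1}dy=\Gamma(2-m)-(1-m)\Gamma(1-m)=0. \]
Therefore
\[ R(t)=\frac m2\int_0^1g(tx)\,(x^{m-1}-x^{-m-1})\,dx. \]
So $R(t)/t$ is bounded, and it tends to $m^2/(1+m)$ as $t\ra0$.

Next, $1-\phi_0(t)\sim\lambda t^m$ as $t\ra0$, with $\lambda=\Gamma(1-m)/2$, and $\phi_0(t)=O(t^{-m})$ as $t\ra\infty$. Hence $\phi_0(t)\leq(1+c't^m)^{-1}$ for some $c'>0$ and all $t$. Put $t=vn^{-\be}$. For $n\geq n_0\geq4$,
\[ \phi_0(t)^{n-2}\leq(1+c'v^m/n)^{-n/2}\leq(1+c'v^m/n_0)^{-n_0/2}. \]
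For large $n_0$, the right side is integrable against $(1+v)\,dv$. Thus (\ref{square}) gives $\De_N=O(n^{2-2\be})$.

By (\ref{rep}), $m-p_N(1,1)=p_N(2)-(1-m)p_N(1)=n\int_0^\infty R\,\phi_0^{\,n-1}dt/t$. Dominated convergence now yields
\[ n^{\be-1}\big(m-p_N(1,1)\big)\ra\frac{m^2}{1+m}\int_0^\infty e^{-\lambda v^m}dv>0. \]
The upper bound follows from (\ref{main}), and the lower bound from $d_r\geq\de_N$. \done

\section*{Appendix}

\noindent{\bf Proposition:} {\em Let $0<m<1$.
\begin{enumerate}
\item[(i)] There is an environment in which $d_3\ra0$ but $w^N$ does not converge in law to $PD(m,0)$.
\item[(ii)] If $\gamma>1/2$, no bound $d_3\leq C(\de_N+\De_N^\gamma)$ holds with $C$ independent of $N$ and of the environment.
\item[(iii)] For $m=1/2$, two spins cannot be replaced by one in (f).
\end{enumerate}}

\pf Any law of $X$ on $(0,\infty)$ defines an environment. We use two constructions.

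First, let $X$ be gamma distributed with shape $\theta/n$. Then $G_N$ has a symmetric Dirichlet law, and its moment formula gives
\[ p_N(a_1,\ldots,a_k)\ra\frac{\theta^k\prod_i(a_i-1)!}{\theta(\theta+1)\cdots(\theta+r-1)},\qquad r=\sum_ia_i. \]

Second, take an environment with $p_N\ra p^\circ$ and a number $u\in(0,1)$. Choose $K_N\ra\infty$ so that $Z_Ne^{-K_N}\ra0$ in probability. For large $N$, independently for each $\si$ and with probability $n^{-1}\log(1/u)$, replace $X_\si$ by $e^{K_NU_\si}$. Here the $U_\si$ are independent and uniform on $[1,2]$. The new weights are i.i.d. The probability that nothing is replaced tends to $u$. Otherwise the number of replacements is tight, and the Gibbs' mass of the largest one tends to one in probability. So in the new environment $p_N(\pi)\ra up^\circ(\pi)$ for every $\pi$ with at least two blocks.

For (i), combine the two constructions with $\theta=2m/(1-m)$ and $u=(1+m)/2$. Then
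\[ p_N(1,1)\ra m,\qquad p_N(2,1)\ra\frac{m(1-m)}2,\qquad p_N(2,2)\ra\frac{m(1-m)^2}{2(3-m)}. \]
The first two averages determine the law of $\Pi_3$, so $d_3\ra0$. The third limit differs from $q(2,2)$, so (d) fails.

For (ii), let $m<m'<1$. Apply the second construction with $u=m/m'$ to the double exponential model at inverse temperature $1/m'$. By Theorem 3.3 and (\ref{q}),
\[ \de_N\ra0,\qquad \De_N\ra m(m'-m)^2,\qquad \liminf_N d_3\geq\tfrac12m(m'-m). \]
Now let $m'\downarrow m$.

For (iii), we use a known coincidence between two arcsine laws$^{\cite{P3}}$. In the gamma environment with $\theta=1$, the Gibbs' mass of $\{\si_1=1\}$ is Beta$(\frac12,\frac12)$ for every $N$. Under $G^{(1/2)}$ this mass is $S/(S+S')$, where $S$ and $S'$ are independent positive stable variables of index $\frac12$. Their reciprocals are gamma with shape $\frac12$, so this mass is also Beta$(\frac12,\frac12)$. However, $p_N(2,1)\ra\frac16$ while $q(2,1)=\frac18$. \done

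\end{document}
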